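\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\rr}{\mathbf r}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\op}[1]{|#1|_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Fluctuation Bounds for Sample Covariance Operators\\ of Subgaussian Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ independent copies of a subgaussian and pregaussian random variable in a separable Banach space, with covariance $\Sigma$, sample covariance $\hat\Sigma$ and effective rank $\rr(\Sigma)$. Koltchinskii and Lounici bounded the size of $\|\hat\Sigma-\Sigma\|$ in this generality. For Gaussian data with $\rr(\Sigma)\le n$, they also showed that its fluctuations are $O(\|\Sigma\|/\sqrt n)$. We determine how far the second result extends to subgaussian data. In every infinite-dimensional space, and for every $r\ge\sqrt n$, we construct a Gaussian mixture with $\rr(\Sigma)\asymp r$ whose error fluctuates on the scale $\|\Sigma\|r/n$, and we prove that this is the worst case.

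Near Hilbert space the answer changes. If the norm is within a factor $1+\eps\le 2$ of a Hilbert norm and $\E\|\hat\Sigma-\Sigma\|\ge C\|\Sigma\|\rr(\Sigma)/n$, then, for $t\ge1$,
$$
\Bigl|\|\hat\Sigma-\Sigma\|-\E\|\hat\Sigma-\Sigma\|\Bigr|\lesssim
\|\Sigma\|\biggl(\sqrt{\frac tn}\vee\frac tn\vee\eps\,\frac{\rr(\Sigma)}n\biggr)
$$
with probability at least $1-e^{-t}$. A second construction shows that the factor $\eps$ is optimal. In particular, the Gaussian inequality holds in the spectral norm for every subgaussian vector in $\R^d$ once $n\ge Cd$, while it can fail in that range for isotropic vectors in a norm uniformly equivalent to the Euclidean one. Constants depend only on the subgaussian constant.
\end{abstract}

\section{Introduction}

Throughout, $E$ is a real separable Banach space and $\ip xu$ is the duality between $E$ and $E^*$. For $x\in E$, we write $x\otimes x$ for the operator $u\mapsto\ip xu x$ from $E^*$ to $E$. Let $X$ be a centered, weakly square integrable random variable in $E$ and let $X_1,X_2,\dots$ be independent copies of it. Put
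$$
\Sigma:=\E\,X\otimes X,\qquad \hat\Sigma:=\frac1n\sum_{j=1}^nX_j\otimes X_j,\qquad A_N:=\sum_{j=1}^N(X_j\otimes X_j-\Sigma),
$$
and assume that $\Sigma\neq0$. We study the fluctuations of
$$
\Delta_n:=\|\hat\Sigma-\Sigma\|=\frac1n\sup_{\|u\|,\|v\|\le1}\ip{A_nu}v .
$$

\begin{definition}
The variable $X$ is $K$-subgaussian if $\|\ip Xu\|_{\psi_2}\le K\|\ip Xu\|_{L_2}$ for all $u\in E^*$, where $\psi_2(x)=e^{x^2}-1$. It is pregaussian if $\Sigma$ is the covariance of a centered Gaussian variable $G$ in $E$. In this case the effective rank is $\rr(\Sigma):=(\E\|G\|)^2/\|\Sigma\|$.
\end{definition}

A Hilbert norm is denoted by $|\cdot|$, the corresponding operator norm by $\op\cdot$, and the positive semidefinite order by $\preceq$. Scalars are identified with multiples of the identity. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that are absolute in the examples and depend only on $K$ in statements about $K$-subgaussian variables.

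\begin{definition}
The space $E$ is $(1+\eps)$-Hilbertian if it carries a Hilbert norm with $|x|\le\|x\|\le(1+\eps)|x|$ for all $x$.
\end{definition}

In such a space $\op A\le\|A\|\le(1+\eps)^2\op A$. If $\eps\le1$, then also $\|\Sigma\|\rr(\Sigma)\asymp\tr\Sigma$. Our lower bounds are stated in terms of the following quantity.

\begin{definition}
The spread of a real random variable $\xi$ is
$$
\spr(\xi):=\sup\Bigl\{\delta\ge0:\ \inf_{a\in\R}\PP\{|\xi-a|\ge\delta\}\ge0.01\Bigr\}.
$$
\end{definition}

Whatever center $a$ is used, a bound $|\xi-a|\le\delta$ can hold with probability above $0.99$ only if $\delta\ge\spr(\xi)$.

Koltchinskii and Lounici \cite{KL} proved that, for Gaussian $X$ with $\rr(\Sigma)\le n$ and for $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{gauss}
|\Delta_n-M|\lesssim\|\Sigma\|\biggl(\sqrt{\frac tn}\vee\frac tn\biggr).
\end{equation}
Here and below $M$ is the mean or a median of $\Delta_n$. Their upper bound on the size of $\Delta_n$ covers all subgaussian and pregaussian variables, so it is natural to ask whether \eqref{gauss} does too. For this class we prove the following.

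\begin{itemize}
\item Bound \eqref{gauss} holds after adding $\|\Sigma\|\rr(\Sigma)/n$ to its right side, and this term is needed in every infinite-dimensional space. So \eqref{gauss} extends to the whole class precisely in the range $\rr(\Sigma)\lesssim\sqrt n$.
\item In a Hilbert space, the added term can be dropped whenever $\E\Delta_n$ exceeds a large enough multiple of it. This covers every subgaussian vector in Euclidean $\R^d$ with $n\ge C(K)d$.
\item Under the same condition on $\E\Delta_n$, the optimal added term for $(1+\eps)$-Hilbertian spaces, $0\le\eps\le1$, is of order $\eps\|\Sigma\|\rr(\Sigma)/n$. Thus an arbitrarily small change of the Hilbert norm can destroy \eqref{gauss}.
\end{itemize}

\section{Main results}

We rely on the following bound on the size of $\Delta_n$. It is Theorem 9 of \cite{KL}, where it is deduced from chaining inequalities of Dirksen and Bednorz.

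\begin{theorem}[\cite{KL}]\label{KL}
If $X$ is $K$-subgaussian and pregaussian, then, for $t\ge1$, with probability at least $1-e^{-t}$,
$$
\Delta_n\lesssim\|\Sigma\|\biggl(\sqrt{\frac{\rr(\Sigma)+t}n}+\frac{\rr(\Sigma)+t}n\biggr).
$$
\end{theorem}

Zhivotovskiy \cite{Zh} gave a Euclidean version with explicit constants. Bounds of this type control $|\Delta_n-M|$ only through the size of $\Delta_n$ itself.

The finer results that we know of assume more than subgaussian marginals. Inequality \eqref{gauss} is Theorem 5 of \cite{KL} and rests on Gaussian isoperimetry. For $\rr(\Sigma)\ge n$, that theorem has an extra factor $\sqrt{\rr(\Sigma)/n}$ in the first term. Adamczak \cite{Ad} rederived it from an inequality for vectors whose Lipschitz functions all concentrate. Han \cite{Han} found an explicit center for Gaussian data in Euclidean space. When the dimension is proportional to $n$, Chen and Lyu \cite{CL} and Ma, Yu and Zhou \cite{MYZ} obtained limit laws for the largest eigenvalue of $\hat\Sigma$, assuming that quadratic forms of $X$ concentrate.

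For a general subgaussian vector, even $|X|$ need not concentrate. The familiar example is a vector multiplied by a random scalar; see \cite{CS} for its effect on Frobenius norm errors. Our constructions combine this device with blocks of coordinates that are never, or rarely, nonzero at the same time.

\begin{theorem}\label{lower}
There is an absolute constant $C$ for which the following statements hold. In each of them $X$ is a mixture of at most four centered Gaussian laws on a finite-dimensional subspace.
\begin{enumerate}
\item[(i)] If $E$ is infinite-dimensional, $n\ge1$ and $r\ge\sqrt n$, there is a $5$-subgaussian $X$ in $E$ with
$$
\rr(\Sigma)\asymp r,\qquad\E\Delta_n\asymp\|\Sigma\|\frac rn,\qquad\spr(\Delta_n)\gtrsim\|\Sigma\|\frac rn .
$$
\item[(ii)] For each $\eps\in(0,1]$ there is a $(1+\eps)$-Hilbertian space in which, for all $C\le r\le n$, some $5$-subgaussian $X$ satisfies
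$$
\rr(\Sigma)\asymp r,\qquad\E\Delta_n\asymp\|\Sigma\|\sqrt{\frac rn},\qquad\spr(\Delta_n)\gtrsim\eps\|\Sigma\|\frac rn .
$$
\item[(iii)] For $C\le d\le n$, there are a norm on $\R^{3d+1}$ with $\|x\|\asymp|x|$ and a $5$-subgaussian $X$ with identity covariance such that $\E\Delta_n\asymp\sqrt{d/n}$ and $\spr(\Delta_n)\gtrsim d/n$.
\item[(iv)] For $C\le d\le n$, there is a $C(n/d)^{1/4}$-subgaussian $X$ in Euclidean $\R^d$ with identity covariance such that $\spr(\Delta_n)\gtrsim\sqrt{d/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A standard normal variable has $\psi_2$-norm $\sqrt{8/3}$. Hence a mixture of centered Gaussian laws whose covariances are all $\preceq8\Sigma$ is $5$-subgaussian. This criterion applies in (i)--(iii).

The component of the mixture is selected by a label $\zeta$. It equals $0$ with probability $1/2$ and takes one \emph{rare} value with probability $1/(4n)$. Let $\mathcal G$ be the $\sigma$-field generated by the set $\{j\le n:\zeta_j=0\}$ and by the observations with these indices. The number $\nu$ of nonzero labels is at least $n/2$ with probability at least $1/2$. Given $\mathcal G$, the number of rare labels is binomial with parameters $\nu$ and $1/(2n)$. Therefore, on $\{\nu\ge n/2\}$,
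\begin{equation}\label{rare}
\PP\{\text{no rare label}\mid\mathcal G\}\ge\tfrac12,\qquad\PP\{\text{exactly one rare label}\mid\mathcal G\}\ge\tfrac18 .
\end{equation}
Below, $g$ is a standard normal variable and $G,G',G''$ are standard normal vectors, all independent of each other and of $\zeta$. If $G\in\R^d$, then $\sum_{\zeta_j=0}g_jG_j$ has the law of $(\sum_{\zeta_j=0}g_j^2)^{1/2}G$. So, for $n,d\ge C$,
\begin{equation}\label{column}
\PP\Bigl\{\Bigl|\sum_{j\le n:\,\zeta_j=0}g_jG_j\Bigr|\ge\tfrac12\sqrt{nd}\Bigr\}\ge0.99 .
\end{equation}

\emph{Parts (i) and (ii).} Let $\zeta\in\{0,1,2\}$, the value $2$ being rare, and set
$$
X=\Bigl(\one_{\{\zeta=0\}}G',\ \zeta\sqrt{r/D}\,G''\Bigr)\in\R^{d+1}\oplus\R^D .
$$
For large $D$ we have $\op\Sigma=1/2$ and $\tr\Sigma\asymp d+r$. At most one block of $X$ is nonzero, so $A_n=A'\oplus A''$. Write $a'=\op{A'}$ and $a''=\op{A''}$, and note that $a'$ is $\mathcal G$-measurable. As $D\to\infty$, the Gram matrix of the vectors $G_j''/\sqrt D$, $j\le n$, tends to the identity in probability, while the centering of $A''$ tends to zero in norm. Fix $D\ge n$ so large that
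\begin{equation}\label{max}
\PP\Bigl\{\bigl|a''-r\max_{j\le n}\zeta_j^2\bigr|\le r/10\Bigr\}\ge0.99 .
\end{equation}
By Theorem \ref{KL}, $\E a''\lesssim r$.

For (i), take $d=0$. Multiplying $r$ by $20$, we may assume that $r\ge20\sqrt n$. Since $\E(a')^2=5n/4$, we have $\PP\{a'>r\}\le0.01$ and $\E\op{A_n}\lesssim r$. By \eqref{rare} and \eqref{max}, each of the events $\{\op{A_n}\le1.1r\}$ and $\{\op{A_n}\ge3.9r\}$ has probability at least $0.04$. By Dvoretzky's theorem \cite{Dv}, we can identify $\R^{D+1}$ with a subspace of $E$ on which $|x|\le\|x\|\le1.1|x|$. By the Hahn--Banach theorem, $\|A_n\|$ is the same in this subspace and in $E$. On the two events we thus have $\|A_n\|\le1.4r$ and $\|A_n\|\ge3.9r$, respectively. This proves (i).

For (ii), take $d=\lceil100r\rceil$ and regard $X$ as an element of $\ell_2\oplus\ell_2$ with the $(1+\eps)$-Hilbertian norm
$$
\|(x',x'')\|=\max\bigl\{|(x',x'')|,\ |x'|+\sqrt\eps\,|x''|\bigr\}.
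$$
The dual unit ball is the convex hull of the Hilbert ball and the set $\{|u'|\le1,\ |u''|\le\sqrt\eps\}$. Hence
$$
\|A_n\|=\max\Bigl\{a'\vee a'',\ \sqrt{(a')^2+\eps(a'')^2},\ a'+\eps a''\Bigr\},
$$
which equals $a'+\eps a''$ when $a''\le a'$. Applying \eqref{column} to the first column of $A'$ gives $a'\ge5\sqrt{nr}\ge5r$ with probability at least $0.99$. Together with Theorem \ref{KL}, this determines the order of $\E\Delta_n$. Together with \eqref{max}, it shows that $\|A_n\|$ is within $\eps r/10$ of $\xi:=a'+\eps r\max_j\zeta_j^2$ with probability at least $0.98$. By \eqref{rare}, $\PP\{|\xi-a|\ge3\eps r/2\}\ge1/16$ for every $a$. Hence $\spr(\|A_n\|)\ge\eps r$.

\emph{Part (iii).} Let $\zeta\in\{0,1,2,3\}$, where $3$ is rare and $1,2$ are equally likely. On $\R\oplus\R^d\oplus\R^d\oplus\R^d$, put
\begin{gather*}
X=\bigl(\one_{\{\zeta=0\}}g,\ \gamma\one_{\{\zeta=0\}}G,\ \gamma\one_{\{\zeta\in\{1,3\}\}}G',\ \gamma\one_{\{\zeta\in\{2,3\}\}}G''\bigr),\\
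\|(x_0,x_1,x_2,x_3)\|=\max\{|x_0|+|x_2|,\ |x_1|+|x_3|\}.
\end{gather*}
Among the blocks $A^{ik}$ of $A_n$, those with indices $02,03,12,13$ vanish. Therefore
$$
\|A_n\|=\max\bigl\{|A^{00}|+\op{A^{22}},\ \op{A^{11}}+\op{A^{33}},\ |A^{01}|+\op{A^{23}}\bigr\}.
$$
By Theorem \ref{KL}, the first two sums are $\lesssim\sqrt n+\gamma^2\sqrt{nd}$ with probability at least $0.99$. By \eqref{column}, $|A^{01}|\ge\gamma\sqrt{nd}/2$ with the same probability. Choose $\gamma$ to be a small absolute constant, and then $C$ large. The maximum is then attained by the third sum with probability at least $0.98$, and $\E\Delta_n\asymp\sqrt{d/n}$.

The block $A^{01}$ is $\mathcal G$-measurable. If there is no rare label, then $A^{23}=0$. If $j$ is the only index with a rare label, then $\op{A^{23}}=\gamma^2|G_j'||G_j''|$, which exceeds $\gamma^2d/2$ with conditional probability at least $0.9$. Thus \eqref{rare} gives $\spr(\|A_n\|)\ge\gamma^2d/4$. Finally, rescale the four blocks so that the covariance becomes the identity, and transport the norm. The scaling factors are $\asymp1$, and $\Delta_n$ does not change.

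\emph{Part (iv).} Let $\iota$ be the indicator of the rare label. Put $b=C'\sqrt{n/d}$, $w=1+b/(4n)\asymp1$ and $X=w^{-1/2}(1+b\iota)^{1/2}G$. The covariance is the identity, the subgaussian constant is $\lesssim(1+b)^{1/2}$, and
$$
wA_n=\sum_{j\le n}(G_j\otimes G_j-1)+b\Bigl(\sum_{j\le n}\iota_j\,G_j\otimes G_j-\tfrac14\Bigr).
$$
For a large absolute constant $C'$, the first term has norm at most $bd/100$ with probability at least $0.99$. By \eqref{rare}, the second has norm $b/4$ with probability at least $1/4$, and norm at least $bd/2$ with probability at least $1/20$. Hence $\spr(\op{A_n})\gtrsim bd\asymp\sqrt{nd}$.
\end{proof}

We now show that the first two constructions are extremal.

\begin{theorem}\label{upper}
Let $X$ be $K$-subgaussian and pregaussian in $E$, and let $t\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-t}$,
$$
|\Delta_n-M|\lesssim\|\Sigma\|\biggl(\sqrt{\frac tn}\vee\frac tn\vee\frac{\rr(\Sigma)}n\biggr).
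$$
\item[(ii)] There is a constant $C(K)$ with the following property. If $E$ is $(1+\eps)$-Hilbertian, $0\le\eps\le1$, and
\begin{equation}\label{cond}
\E\Delta_n\ge C(K)\|\Sigma\|\frac{\rr(\Sigma)}n,
\end{equation}
then, with probability at least $1-e^{-t}$,
$$
|\Delta_n-M|\lesssim\|\Sigma\|\biggl(\sqrt{\frac tn}\vee\frac tn\vee\eps\,\frac{\rr(\Sigma)}n\biggr).
$$
\end{enumerate}
\end{theorem}

The terms involving $t$ are already needed for a real normal variable. The last term in (i) is needed by Theorem \ref{lower}(i), which also shows that \eqref{cond} cannot be omitted, even for $\eps=0$. The last term in (ii) is needed by Theorem \ref{lower}(ii), whose examples satisfy \eqref{cond} when $r/n$ is small enough.

Part (i) is proved in Section 3 with standard tools. Its consequence for the variance could also be obtained from the Efron--Stein inequality and known bounds on $\sup_u\sum_j\ip{X_j}u^4$. Part (ii) needs a new argument, which is given in Section 4. In a Hilbert space it yields a criterion that involves only the spectrum of $\Sigma$.

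\begin{corollary}\label{hilbert}
There is a constant $C'(K)$ such that \eqref{gauss} holds, with a constant depending only on $K$, for every $K$-subgaussian and pregaussian $X$ in a Hilbert space with
$$
n\ge C'(K)\,\frac{(\tr\Sigma)^2}{\tr\Sigma^2}.
$$
In particular, it holds when $n\ge C'(K)\operatorname{rank}(\Sigma)$.
\end{corollary}

\begin{proof}
Let $\op\Sigma=1$ and $r=\tr\Sigma$. If $r\le\sqrt n$, use Theorem \ref{upper}(i). Otherwise, that bound gives $\Var(\op{A_n})\le Cr^2$. Put $F=\E|X|^2X\otimes X$. Then
$$
(\tr\Sigma^2)^2=(\E\ip{\Sigma X}X)^2\le\E|X|^2|\Sigma X|^2=\tr(\Sigma^2F)\le\op F\tr\Sigma^2 .
$$
Since $\E A_n^2=n(F-\Sigma^2)$, we get $\E\op{A_n}^2\ge n(\tr\Sigma^2-1)$. Hence $(\E\op{A_n})^2\ge(C'(K)-1-C)r^2$, which implies \eqref{cond} for large $C'(K)$. Now apply Theorem \ref{upper}(ii) with $\eps=0$.
\end{proof}

By Theorem \ref{lower}(iii), with $\sqrt n\ll d\ll n$, the corollary does not extend to norms that are only uniformly equivalent to the Euclidean norm, even for isotropic vectors. By Theorem \ref{lower}(iv), with $n/d$ fixed and $d\to\infty$, the constant $C'(K)$ must be at least of order $K^4$ for large $K$.

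\section{Proof of the concentration inequality in Banach spaces}

For a finite set $I$ of indices, let $P_I:=\sum_{j\in I}X_j\otimes X_j$. Put $H_m(\ell):=\ell\log(em/\ell)$ for $1\le\ell\le m$, and $H_m(0):=0$. We have $H_m(\ell)\ge\ell$ and $\binom m\ell\le e^{H_m(\ell)}$, so
\begin{equation}\label{union}
\sum_{\emptyset\ne I\subset\{1,\dots,m\}}e^{-2H_m(|I|)}\le1 .
\end{equation}
By Theorem \ref{KL}, there is $C_0=C_0(K)\ge1$ such that, for fixed $I$ and $t\ge1$,
\begin{equation}\label{fixedI}
\PP\bigl\{\|P_I\|>C_0\|\Sigma\|(\rr(\Sigma)+|I|+t)\bigr\}\le e^{-t}.
\end{equation}
Replace $t$ by $t+2H_n(|I|)$ and use \eqref{union}. With probability at least $1-e^{-t}$,
\begin{equation}\label{allI}
\|P_I\|\lesssim\|\Sigma\|\bigl(\rr(\Sigma)+t+H_n(|I|)\bigr)\quad\text{for all }I\subset\{1,\dots,n\}.
\end{equation}

Such bounds allow one to split a vector into a few large coordinates and a well spread remainder. This is a standard device in covariance estimation; see \cite{ALPT,Me}.

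\begin{lemma}\label{split}
Let $k,b\ge 0$, and let $a_1,\dots,a_n\ge0$ satisfy $\sum_{j\in I}a_j\le k+bH_n(|I|)$ for all $I$. Then there is a set $I_0$ with $\sum_{j\in I_0}a_j\le2k$ and $\sum_{j\notin I_0}a_j^2\le20b^2n$.
\end{lemma}

\begin{proof}
Assume that $a_1\ge\dots\ge a_n$. Let $\ell$ be the last index with $a_\ell>2b\log(en/\ell)$, or $0$ if there is none, and let $I_0=\{1,\dots,\ell\}$. The sum $s$ over $I_0$ is at least $2bH_n(\ell)$, so $s\le k+s/2$. The remaining squares add up to at most $4b^2n\int_0^1\log^2(e/x)\,dx=20b^2n$.
\end{proof}

We use Talagrand's convex distance inequality \cite{Ta} for the uniform measure $\PP_\omega$ on $\{0,1\}^n$. It states that $\PP_\omega(F)\,\PP_\omega\{d(\omega,F)\ge x\}\le e^{-x^2/4}$ for $x\ge0$, where
$$
d(\omega,F):=\sup_{w\in\R_+^n,\,|w|\le1}\ \min_{\omega'\in F}\ \sum_{j:\,\omega_j\ne\omega_j'}w_j .
$$
The idea of applying it to random swaps between two samples is taken from Panchenko \cite{Pa}.

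\begin{lemma}\label{swap}
Let $\mathcal S$ be a bounded sequence of pairs $(u,v)\in E^*\times E^*$ with $\ip{\Sigma u}u\le4$ and $\ip{\Sigma v}v\le4$. Let $Z=\sup_{\mathcal S}\ip{A_nu}v$, and let $(\hat u,\hat v)$ be the first pair with $\ip{A_n\hat u}{\hat v}\ge Z-1$. Fix $t,b\ge1$ and $k\ge0$. Suppose that, with probability at least $1-be^{-t}$,
\begin{equation}\label{deloc}
\sum_{j\in I}|\ip{X_j}{\hat u}\ip{X_j}{\hat v}|\le b\bigl(k+H_n(|I|)\bigr)\quad\text{for all }I\subset\{1,\dots,n\}.
\end{equation}
Then $|Z-\Med Z|\le b'(k+t+\sqrt{nt})$ with probability at least $1-b'e^{-t}$, where $b'$ depends only on $b$ and $K$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $b$. Let $(X_j')$ be an independent copy of the sample and let $Z'$ be the corresponding supremum. Put
$$
a_j=|\ip{X_j}{\hat u}\ip{X_j}{\hat v}|+|\ip{X_j'}{\hat u}\ip{X_j'}{\hat v}| .
$$
Conditionally on the first sample, apply \eqref{allI} to the real variables $\ip{X_j'}{\hat u}$, and then to $\ip{X_j'}{\hat v}$. Combining this with \eqref{deloc} and Lemma \ref{split}, we find that, outside an event of probability $\lesssim e^{-t}$, there is a set $I_0$ with
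\begin{equation}\label{good}
1+\sum_{j\in I_0}a_j\le\delta_1,\qquad\sum_{j\notin I_0}a_j^2\le\delta_2^2 .
\end{equation}
Here $\delta_1\asymp k+t$ and $\delta_2\asymp\sqrt n$ are nonrandom. Put $\delta=\delta_1+2\delta_2\sqrt t$.

Fix both samples. For $\omega\in\{0,1\}^n$, exchange $X_j$ and $X_j'$ whenever $\omega_j=1$, and let $z(\omega)$ and $a_j(\omega)$ be the resulting values of $Z$ and $a_j$. Let $\Omega$ be the set of those $\omega$ for which \eqref{good} holds after the exchange, and let $\pi=\PP_\omega(\Omega^c)$. Evaluating both suprema at the pair selected for $\omega$ gives
$$
z(\omega)-z(\omega')\le1+\sum_{j:\,\omega_j\ne\omega_j'}a_j(\omega).
$$
So, if $\omega\in\Omega$ and $z(\omega)\ge y+\delta$, then $d(\omega,\{z\le y\})\ge2\sqrt t$. For every $y$ it follows that
$$
\PP_\omega\{z\le y\}\ \PP_\omega\bigl(\Omega\cap\{z\ge y+\delta\}\bigr)\le e^{-t}.
$$
Let $\mu$ be a median of $z$. The choice $y=\mu$ gives $\PP_\omega\{z\ge\mu+\delta\}\le2e^{-t}+\pi$. The choice $y=\mu-\delta$ gives $\PP_\omega\{z\le\mu-\delta\}\le4e^{-t}+4\pi$, a bound that is trivial when $\pi>1/4$. With $\bar\omega_j=1-\omega_j$, we obtain
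$$
\PP_\omega\{|z(\omega)-z(\bar\omega)|\ge2\delta\}\le12e^{-t}+10\pi .
$$
Exchanges preserve the joint law of the samples, so averaging gives $\PP\{|Z-Z'|\ge2\delta\}\lesssim e^{-t}$. It remains to use $\PP\{|Z-\Med Z|\ge2\delta\}\le2\PP\{|Z-Z'|\ge2\delta\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(i)]
Let $\|\Sigma\|=1$, and let $\mathcal S$ be any sequence of pairs from the unit ball of $E^*$. By \eqref{allI}, condition \eqref{deloc} holds with $k=\rr(\Sigma)+t$. Apply Lemma \ref{swap}, increase $t$ by a constant to remove the factor in front of $e^{-t}$, and integrate the tail to pass from the median to the mean. Since $E$ is separable, $\mathcal S$ can be chosen so that $Z=\|A_n\|$.
\end{proof}

This argument applies to every sequence $\mathcal S$ of pairs from the unit ball. By homogeneity, it shows that
\begin{equation}\label{var}
\Var^{1/2}(Z)\lesssim\|\Sigma\|\bigl(\rr(\Sigma)+\sqrt n\bigr).
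\end{equation}
In Euclidean space this includes the largest eigenvalues of $A_n$ and of $-A_n$.

\section{Proof of the concentration inequality near Hilbert space}

A few observations can have a large effect on $\op{A_n}$ only if eigenvalues accumulate near an edge of the spectrum. We show that such an accumulation forces the edge to advance quickly when further observations are added. By exchangeability, a quick advance requires an accumulation on twice the scale in the enlarged sample. The scale is bounded, so iterating this implication shows that accumulation is unlikely.

Until the last step, $X$ lies in a finite-dimensional Euclidean space, $\Sigma$ is invertible and $\op\Sigma=1$. Put
$$
r:=\tr\Sigma,\qquad\lambda_N:=\op{A_N},\qquad\lambda:=\E\lambda_n,\qquad\tau:=\frac n\lambda,\qquad\eta:=\frac{Lr}\lambda .
$$
Here $L=L(K)$ is a large constant, and in Lemmas \ref{regular}--\ref{fast} no other constant depends on it. We assume that
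\begin{equation}\label{eta}
\eta\le1/(10C_0).
\end{equation}
Theorem \ref{KL} gives $\lambda\lesssim\sqrt{nr}+r$. Since $r\le\lambda/L$, we get $\lambda^2\lesssim nr$ for large $L$. Consequently,
\begin{equation}\label{scales}
\lambda/\tau\lesssim r,\qquad\tau\ge\tau\eta\gtrsim L,\qquad r\tau\le n .
\end{equation}
Let $\rho:=c_1\lambda^2/(nr)$, where $c_1=c_1(K)$ is small. Then $\rho\le1$ and $\tau\rho\eta=c_1L$. Call a symmetric operator $B$ \emph{regular} if $\lambda/2\le\op B\le3\lambda$ and every unit vector $v$ with $|\ip{Bv}v|\ge\lambda/4$ satisfies $\ip{\Sigma v}v\ge\rho$.

\begin{lemma}\label{regular}
For $n\le N\le2n$, we have $\PP\{A_N\text{ is not regular}\}\lesssim e^{-c\lambda/\tau}$.
\end{lemma}

\begin{proof}
Jensen's inequality and the triangle inequality give $\lambda\le\E\lambda_N\le2\lambda$. The first requirement therefore follows from Theorem \ref{upper}(i) with $t=c\lambda^2/n$; if this $t$ is less than $1$, there is nothing to prove.

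For the second, apply Theorem \ref{KL} with $t=r/\rho$ to $(\Sigma+\rho)^{-1/2}X$, whose covariance has norm at most $1$ and trace at most $r/\rho$. With probability at least $1-e^{-r}$, all unit vectors $v$ with $\ip{\Sigma v}v<\rho$ satisfy
$$
|\ip{A_Nv}v|\lesssim\rho\bigl(\sqrt{nr/\rho}+r/\rho\bigr)\le(\sqrt{c_1}+1/L)\lambda .
$$
For small $c_1$ and large $L$, the left side is below $\lambda/4$. Finally, $e^{-r}\le e^{-c\lambda/\tau}$ by \eqref{scales}.
\end{proof}

We measure accumulation by a two-sided, weighted form of the barrier potential of Batson, Spielman and Srivastava \cite{BSS}, which Srivastava and Vershynin \cite{SV} applied to covariance estimation. For symmetric $B$ and $h>0$, put
$$
\Phi_B(h):=\tr\bigl[\Sigma(\op B+h-B)^{-1}\bigr]+\tr\bigl[\Sigma(\op B+h+B)^{-1}\bigr].
$$
This function decreases continuously and strictly from $\infty$ to $0$, and $\Phi_B(h)\le2r/h$. Define $\kappa_N$ by $\Phi_{A_N}(\kappa_N)=\eta$. Then, for every $N$,
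\begin{equation}\label{kappamax}
\kappa_N\le2r/\eta=2\lambda/L .
\end{equation}

\begin{lemma}\label{local}
Let $J\subset\{1,\dots,N\}$ have $m$ elements and let $t\ge1$. With probability at least $1-2e^{-t}$, for all $I\subset J$ and both signs,
$$
P_I\preceq C_1\eta\,(\lambda_N\mp A_N)+C_1\bigl(\eta\kappa_N+t+H_m(|I|)\bigr),
$$
where $C_1=30C_0$.
\end{lemma}

\begin{proof}
Fix a nonempty $I$. The operator $B=A_N-P_I$ is independent of $(X_j)_{j\in I}$. Let $x=t+2H_m(|I|)$, define $h_B$ by $\Phi_B(h_B)=3\eta$, and put
$$
h=h_B\vee(x/\eta),\qquad Q_\mp=\op B+h\mp B .
$$
Given $B$, the vectors $Q_\mp^{-1/2}X_j$, $j\in I$, are i.i.d. and $K$-subgaussian. Their covariance has trace at most $3\eta$ and norm at most $1/h\le\eta/x$. By \eqref{fixedI} and \eqref{eta}, with probability at least $1-2e^{-x}$,
\begin{equation}\label{PQ}
P_I\preceq5C_0\eta\,Q_\mp\preceq\tfrac12Q_\mp\quad\text{for both signs.}
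\end{equation}
On this event $\frac12Q_\mp\preceq\op B+h\mp A_N\preceq\frac32Q_\mp$. Compare the smallest eigenvalues and minimize over the sign. This gives $h':=\op B+h-\lambda_N\in[h/2,3h/2]$. The middle operator equals $h'+(\lambda_N\mp A_N)$, and $\lambda_N\mp A_N\succeq0$. Hence
\begin{equation}\label{equiv}
\tfrac13Q_\mp\preceq\lambda_N+h\mp A_N\preceq3Q_\mp .
\end{equation}
The upper bound yields $\Phi_{A_N}(h)\ge\Phi_B(h)/3$. If $h=h_B$, this forces $h\le\kappa_N$. In either case, $\eta h\le\eta\kappa_N+x$. Now \eqref{PQ} and the lower bound in \eqref{equiv} give the claim for this $I$. Summing the failure probabilities by \eqref{union} completes the proof.
\end{proof}

The next lemma says that the edge moves slowly unless $\kappa$ is large at the later time.

\begin{lemma}\label{slow}
There is $\Gamma=\Gamma(K)\ge1$ such that, if $\tau\le h\le\lambda$, $m=\lceil h\tau\rceil$ and $n\le N\le2n-m$, then
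$$
\PP\{\lambda_{N+m}>\lambda_N+\Gamma h\}\le\PP\{\kappa_{N+m}\ge2h\}+Ce^{-ch/\tau}.
$$
\end{lemma}

\begin{proof}
Let $N'=N+m$ and $J=\{N+1,\dots,N'\}$, and note that $m\le2h\tau$. Choose, as a Borel function of $A_{N'}$, a unit eigenvector $u$ with $|\ip{A_{N'}u}u|=\lambda_{N'}$. Put $\sigma=\ip{\Sigma u}u$, $a_j=\ip{X_j}u^2$ and $\tilde a_j=a_j\wedge\tau$. Let $I=\{j\in J:a_j>\tau\}$ and $w=\sum_{j\in I}a_j$. Then
\begin{equation}\label{incr}
\lambda_{N'}-\lambda_N\le\Bigl|\sum_{j\in J}(a_j-\sigma)\Bigr|\le\Bigl|\sum_{j\in J}(\tilde a_j-\sigma)\Bigr|+w .
\end{equation}

Apply \eqref{allI} to all $N'$ observations with $t=r$, and then Lemma \ref{split}. Together with Lemma \ref{regular} and \eqref{scales}, this shows that, outside an event of probability $\lesssim e^{-c\lambda/\tau}$,
$$
\lambda_{N'}\le3\lambda,\qquad\sum_{j\le N'}\tilde a_j^2\lesssim\tau r+n\lesssim n,\qquad\sum_{j\le N'}(a_j-\tilde a_j)\lesssim r+\frac n\tau\lesssim\lambda .
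$$
For the last bound we used $a_j-\tilde a_j\le a_j\wedge(a_j^2/\tau)$. Since $|\sum_{j\le N'}(a_j-\sigma)|=\lambda_{N'}$, the average $\bar a$ of $\tilde a_1,\dots,\tilde a_{N'}$ then satisfies $|\bar a-\sigma|\lesssim1/\tau$.

Permuting the observations does not change $u$. So, given $\sigma$ and the unordered values $a_1,\dots,a_{N'}$, the values indexed by $J$ form a uniform sample without replacement. Bernstein's inequality holds for such a sample, because the exponential moments of its sum are at most those for sampling with replacement \cite[Theorem 4]{Ho}. When the preceding bounds hold, it gives, with conditional probability at least $1-2e^{-h/\tau}$,
$$
\Bigl|\sum_{j\in J}(\tilde a_j-\sigma)\Bigr|\lesssim\sqrt{m\,\frac h\tau}+\tau\,\frac h\tau+m|\bar a-\sigma|\lesssim h .
$$

To bound $w$, use Lemma \ref{local} at time $N'$ with $t=h$. Evaluate it at $u$, with the sign for which $(\lambda_{N'}\mp A_{N'})u=0$. Outside an event of probability $2e^{-h}$, the inequality $\kappa_{N'}<2h$ implies $w\le C_1(3h+H_m(|I|))$. We have $|I|\le w/\tau$, and $\log(ey)\le y$ gives $H_m(\ell)\le\ell\log\tau+m/\tau$. Therefore
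$$
w\le C_1\Bigl(5h+w\,\frac{\log\tau}\tau\Bigr).
$$
Since $\tau\gtrsim L$, this yields $w\le10C_1h$ for large $L$. Substitute both bounds in \eqref{incr}.
\end{proof}

Conversely, a large $\kappa$ at the earlier time makes the edge move quickly. As in Theorem \ref{lower}, different coordinates of $X$ may never be nonzero together, so the extreme eigenvector need not interact with the others. The first step of the proof finds an eigenvector that does.

\begin{lemma}\label{fast}
Let $B$ be a nonrandom regular operator with $\Phi_B(\kappa)=\eta$ for some $\kappa\ge\tau$. If $L$ is large enough, there is $\bar h\in[\kappa,6\lambda/L]$ such that, for every $h\in[\bar h,2\bar h]$ and $m=\lceil h\tau\rceil$,
$$
\PP\{\op{B+A_m}>\op B+\Gamma h\}\ge1/2 .
$$
\end{lemma}

\begin{proof}
\emph{Choice of a direction.} Take a sign $s$ with $\tr[\Sigma(\op B+\kappa-sB)^{-1}]\ge\eta/2$. Let $0\le g_1\le g_2\le\cdots$ be the eigenvalues of $\op B-sB$, with orthonormal eigenvectors $v_i$. Put $\xi_i=\ip X{v_i}^2/(\kappa+g_i)$, so that $\sum_i\E\xi_i\ge\eta/2$. The indices with $g_i>4r/\eta=4\lambda/L$ contribute at most $\eta/4$ to this sum. Writing $\sum'$ for the sum over the other indices, we get
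$$
\frac\eta4\sum\nolimits'\E\xi_i\le\Bigl(\sum\nolimits'\E\xi_i\Bigr)^2\le\E\Bigl(\sum\nolimits'\xi_i\Bigr)^2\le2\sum\nolimits'\E\Bigl[\xi_i\sum_{l\ge i}\xi_l\Bigr].
$$
Hence some $i$ with $g_i\le4\lambda/L$ satisfies
\begin{equation}\label{interact}
\E\Bigl[\xi_i\sum_{l\ge i}\xi_l\Bigr]\ge\frac\eta8\,\E\xi_i .
\end{equation}
Put $v=v_i$ and $\bar h=\kappa+g_i$. Since $\kappa\le2r/\eta$, we have $\bar h\le6\lambda/L$. For $L\ge16$ we also have $|\ip{Bv}v|\ge\lambda/2-g_i\ge\lambda/4$, and so $\ip{\Sigma v}v\ge\rho$.

\emph{Moments in this direction.} Fix $h\in[\bar h,2\bar h]$. Let $Q=\op B+h-sB$ and $Y=Q^{-1/2}X$, and let $S$ be the covariance of $Y$. Then
$$
\tr S\le\eta,\qquad\op S\le\frac1h\le\frac1\tau\le\frac\eta{48},\qquad\alpha:=\E\ip Yv^2=\frac{\ip{\Sigma v}v}{h+g_i}\ge\frac\rho{2h},
$$
where we used \eqref{scales}. For $l\ge i$ we have $h+g_l\le3(\kappa+g_l)$, so $|Y|^2\ge\frac13\sum_{l\ge i}\xi_l$. As $\ip Yv^2$ is a constant multiple of $\xi_i$, \eqref{interact} gives $\E\ip Yv^2|Y|^2\ge\alpha\eta/24$.

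Put $W=s(Y\otimes Y-S)$. The operator $T=sQ^{-1/2}A_mQ^{-1/2}$ is a sum of $m$ independent copies of $W$. Since $|Sv|^2\le\alpha\op S$,
\begin{equation}\label{beta}
\beta^2:=\E|Tv|^2=m\bigl(\E\ip Yv^2|Y|^2-|Sv|^2\bigr)\ge\frac{m\alpha\eta}{48}\ge\frac{\tau\rho\eta}{96}=\frac{c_1L}{96}.
\end{equation}
Subgaussianity and Minkowski's inequality show that the $L_8$-norms of $\ip Yv$ and $|Y|$ are $\lesssim\sqrt\alpha$ and $\lesssim\sqrt\eta$, respectively. Thus $\E|Wv|^4\lesssim\alpha^2\eta^2$ and $\E\op W^2\lesssim1$. When powers of $T$ are expanded, every term in which some summand appears exactly once has mean zero. It follows that
\begin{gather*}
|\E\ip{T^3v}v|=m|\E\ip{W^3v}v|\le m\,\E\bigl[\op W|Wv|^2\bigr]\lesssim m\alpha\eta\lesssim\beta^2,\\
\E|Tv|^4\le3\beta^4+m\E|Wv|^4\lesssim\beta^4 .
\end{gather*}

\emph{The largest eigenvalue.} Let $\Lambda$ be the largest eigenvalue of $T$, and let $U=|(T+\beta)v|^2$. Then $\E U=2\beta^2$ and $\E U^2\lesssim\beta^4$. Since $(\Lambda-T)(T+\beta)^2\succeq0$,
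$$
\E[\Lambda U]\ge\E\ip{T(T+\beta)^2v}v=\E\ip{T^3v}v+2\beta^3\ge2\beta^3-C\beta^2 .
$$
By \eqref{var} applied to $Y$, we have $\Var^{1/2}(\Lambda)\lesssim\eta+\sqrt m/h\lesssim1$, because $h\ge\tau$. The Cauchy--Schwarz inequality now gives $\E[\Lambda U]\le2\beta^2\E\Lambda+C\beta^2$. Hence $\E\Lambda\ge\beta-C$. By Chebyshev's inequality and \eqref{beta}, $\PP\{\Lambda>\Gamma\}\ge1/2$ for large $L$.

Finally, $\op{B+A_m}\le\op B+\Gamma h$ implies $sA_m\preceq\op B+\Gamma h-sB\preceq\Gamma Q$, that is, $\Lambda\le\Gamma$.
\end{proof}

We now fix $L\ge48$ so large that the preceding lemmas hold, and combine the last two.

\begin{lemma}\label{edge}
For all $t\ge1$, we have $\PP\{\kappa_n\ge C\tau t\}\lesssim e^{-t}$.
\end{lemma}

\begin{proof}
Let $c\le1$ be a constant for which Lemmas \ref{regular} and \ref{slow} hold. For $i\ge0$, put
$$
h_i=2^i\tau t/c,\qquad m_i=\lceil h_i\tau\rceil,\qquad p_i=\max_{n\le N\le n+2h_i\tau}\PP\{\kappa_N\ge h_i\}.
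$$
By \eqref{kappamax}, $p_i=0$ when $h_i>2\lambda/L$. Consider any other $i$, and any $N$ in the range defining $p_i$; note that $N\le2n$.

Suppose that $A_N$ is regular and $\kappa_N\ge h_i$. Apply Lemma \ref{fast} conditionally, with $B=A_N$. The interval $[\bar h,2\bar h]$ contains some $h_j$ with $j\ge i$ and $h_j\le12\lambda/L$, and for this $j$
$$
\PP\{\lambda_{N+m_j}>\lambda_N+\Gamma h_j\mid X_1,\dots,X_N\}\ge1/2 .
$$
Summing over the possible $j$ and taking expectations, we obtain
$$
\PP\{\kappa_N\ge h_i\}\le Ce^{-c\lambda/\tau}+2\sum_{j\ge i:\ h_j\le12\lambda/L}\PP\{\lambda_{N+m_j}>\lambda_N+\Gamma h_j\}.
$$
For every $j$ in this sum, $N+m_j\le n+2h_{j+1}\tau\le n+48n/L\le2n$. Lemma \ref{slow} therefore bounds the $j$th probability by $p_{j+1}+Ce^{-2^jt}$. Thus, for all $i$,
$$
p_i\le Ce^{-2^it}+2\sum_{j>i}p_j .
$$
The sums $q_i=\sum_{j\ge i}p_j$ satisfy $q_i\le Ce^{-2^it}+3q_{i+1}$ and vanish for large $i$. Hence $p_0\le C\sum_{i\ge0}3^ie^{-2^it}\lesssim e^{-t}$.
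\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}(ii)]
Identify $E^*$ with $E$ through the Hilbert inner product, and normalize so that $\op\Sigma=1$. Then $\|\Sigma\|\asymp1$ and $\rr(\Sigma)\asymp r=\tr\Sigma$. First assume that $E$ is finite-dimensional and $\Sigma$ is invertible. Since $\lambda\ge n\E\Delta_n/4$, condition \eqref{cond} with a large $C(K)$ implies \eqref{eta}, and also that $r^2/n\le c\lambda/\tau$.

If $t>r^2/n$, then $r\le\sqrt{nt}$ and part (i) already gives the required bound. Let $1\le t\le r^2/n$. By Lemmas \ref{regular}, \ref{local} and \ref{edge}, outside an event of probability $\lesssim e^{-t}$ we have $\lambda_n\le3\lambda$, $\kappa_n\lesssim\tau t$, and the conclusion of Lemma \ref{local} with $N=n$ and $J=\{1,\dots,n\}$. By \eqref{kappamax} and \eqref{scales},
$$
\eta\kappa_n\lesssim(\tau t)\wedge r\le\sqrt{\tau tr}\le\sqrt{nt}.
$$

Take $\mathcal S$ dense in the product of two dual unit balls, so that $Z=\|A_n\|\ge\lambda_n$. The pair selected in Lemma \ref{swap} satisfies $|\hat u|,|\hat v|\le1+\eps$. Put $p=(\hat u+\hat v)/2$ and $q=(\hat u-\hat v)/2$. Then $|p|^2+|q|^2\le(1+\eps)^2$, and
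$$
\ip{(\lambda_n-A_n)p}p+\ip{(\lambda_n+A_n)q}q=\lambda_n(|p|^2+|q|^2)-\ip{A_n\hat u}{\hat v}\le3\eps\lambda_n+1 .
$$
Apply Lemma \ref{local} to $p$ with one sign and to $q$ with the other. Since $\eta\lambda_n\le3Lr$, we get, for all $I$,
$$
\sum_{j\in I}|\ip{X_j}{\hat u}\ip{X_j}{\hat v}|\le\ip{P_Ip}p+\ip{P_Iq}q\lesssim\eps r+\sqrt{nt}+t+H_n(|I|).
$$
Lemma \ref{swap}, with $k=\eps r+\sqrt{nt}+t$, gives the required bound around the median with failure probability $\lesssim e^{-t}$. We now have this for all $t\ge1$. As in part (i), we remove the constant factor by increasing $t$, and pass to the mean by integration.

In general, project $X$ orthogonally onto the span of the first $D$ eigenvectors of $\Sigma$ with nonzero eigenvalues, and give this subspace the norm of $E$. The projections are $K$-subgaussian and converge to $X$ in mean square, since $\tr\Sigma<\infty$. The corresponding errors therefore converge to $\Delta_n$ in $L_1$. After enlarging $C(K)$, the finite-dimensional result applies for all large $D$, and the bound around the mean passes to the limit. Taking $t=1$ shows that every median lies within that bound of the mean, which gives the bound around the median.
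\end{proof}

All our bounds are sharp only up to factors depending on $K$. We have not determined the optimal dependence on $K$ in \eqref{cond} or in Corollary \ref{hilbert}; for the latter, Theorem \ref{lower}(iv) gives only the lower bound of order $K^4$.

\end{document}
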